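\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A smooth convex body on which every self-concordant barrier has divergent central paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a convex body in $\R^3$, with $C^\infty$ boundary, on which every self-concordant barrier has nonconverging central paths. The costs are linear, and a cost drawn from one fixed distribution works almost surely, whatever the barrier. Extended formulations do not help, and mirror descent with the barrier as kernel diverges from every starting point. For a Baire generic body in dimension at least three, every self-concordant barrier has central paths of infinite length for a generic cost.

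The statement is sharp in three respects. Convergence can be obtained in the plane, for any cost known in advance, and for all costs at once if the barrier parameter may grow, however slowly, near the boundary.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The question and the approach}

Interior point methods minimize a linear cost $\ip{c}{\cdot}$ over a convex body $K$ by following the \emph{central path}
\[
p_F(t,c)=\argmin\{t\ip{c}{p}+F(p):p\in\inte K\},\qquad t\to+\infty,
\]
of a self-concordant barrier $F$. Every convex body has such a barrier \cite{NN}, and several general constructions are available: the universal barrier \cite{NN,LY}, the canonical barrier \cite{Hi}, the entropic barrier \cite{BE,Ch}. Along the path, the optimality gap is at most $\nu/t$, where $\nu$ is the parameter of $F$. Hence all accumulation points are solutions, and it is customary to say that the path tends to a solution, see e.g.\ \cite[Section 7.3]{Ga}.

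Does the path have a limit? For logarithmic barriers it does in linear programming \cite{Me}, in semidefinite programming \cite{HKR} and for analytic data \cite{MZ,GP}. On the negative side, Gilbert, Gonzaga and Karas \cite{GGK} found oscillating central paths for nonlinear convex programs with $C^\infty$ data. Bolte and Pauwels \cite{BP}, whose work is our starting point, obtained one for a linear cost on a square. They designed a Legendre function for that purpose. It is bounded, so it is not a self-concordant barrier, and the pathology disappears if one uses the logarithmic barrier of the square instead.

This leaves the question that matters to someone who is free to choose the method. Does every convex body have \emph{some} self-concordant barrier whose central paths converge? Can one at least get such a barrier after a reformulation in higher dimension? The answer to both questions is no.

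\begin{theorem*}[Abridged form of Theorem \ref{th:main}]
There are a convex body $K\subset\R^3$ with $C^\infty$ boundary, a probability measure $\mu$ on cost vectors and a constant $\kappa>0$ with the following property. For every $\nu$, every $\nu$-self-concordant barrier $F$ on $K$ and $\mu$-almost every $c$, the path $p_F(\cdot,c)$ has two accumulation points at distance at least $\kappa/\nu^3$.
\end{theorem*}

The closest earlier statement valid for all barriers that we know of is the theorem of Allamigeon, Gaubert and Vandame \cite{AGV}, which rules out strong polynomiality. It concerns polyhedra, and it rests on the fact that the central paths of all barriers look alike on a logarithmic scale. Convergence cannot be decided on that scale. Indeed no single pair $(K,c)$ is a counterexample for all barriers (Proposition~\ref{prop:onecost}), so that several costs must be played against each other.

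The mechanism is as follows. Let $c$ expose a thin trapezoidal face whose long sides are not parallel. Tilt $c$ about each long side, to get two costs $c_+$ and $c_-$. The two tilts do not cancel: $c_++c_--2c$ is a positive multiple of the coordinate along the face. On the other hand, self-concordance makes the central point almost an affine function of the cost at a suitable time $t$, with a definite linear part. The three central points must therefore have different positions along the face, by an amount which does not depend on how thin the face is. In dimension three, $c_+$ and $c_-$ can expose long trapezoids in their turn. We get a ternary tree of costs, in which a barrier can hold its paths still only along a negligible set of branches.

As in \cite{BP}, the examples are built from infinitely many convex pieces with oscillating curvature. Here the oscillation is placed in the feasible set, and the barrier is arbitrary.

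\subsection{A summary of the results}

\paragraph{Counterexamples valid for every self-concordant barrier}
\begin{itemize}
\item[(i)] \textbf{Central paths:} they diverge on the body above and on all its extended formulations, even when sampled along a given geometric sequence of times (Theorem \ref{th:main}, Corollary \ref{cor:lift}).
\item[(ii)] \textbf{Mirror descent and Hessian Riemannian flows:} for almost every cost, they diverge from all initial points (Corollary \ref{cor:mirror}).
\item[(iii)] \textbf{Linear programming:} there are polytopes in $\R^3$ with at most $N$ facets and bounded diameter on which every barrier of a given parameter has a central path of length $\Omega(\log N)$ (Corollary \ref{cor:lp}).
\item[(iv)] \textbf{Typical bodies:} on a generic body in $\R^n$, $n\ge3$, every barrier has central paths of infinite length for a generic cost (Theorem \ref{th:generic}).
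\end{itemize}

\paragraph{A counterexample for affine invariant barriers}
\begin{itemize}
\item[(v)] \textbf{Path following:} one smooth body and one cost make all short-step path-following sequences diverge, for every barrier construction that is affine invariant and continuous. This covers the universal and entropic barriers (Theorem \ref{th:invariant}).
\end{itemize}

\paragraph{Positive results}
\begin{itemize}
\item[(vi)] \textbf{The plane:} entropic central paths have length at most half the perimeter (Proposition \ref{prop:plane}).
\item[(vii)] \textbf{One cost:} for each pair $(K,c)$, some self-concordant barrier has a convergent path (Proposition \ref{prop:onecost}).
\item[(viii)] \textbf{Unbounded parameter:} if $\nu$ is replaced by a function tending to infinity at the boundary, arbitrarily slowly, then all paths can be made to converge (Proposition \ref{prop:slow}).
\end{itemize}
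By (viii), the obstruction to convergence is the boundedness of the parameter, which is the property behind the polynomial complexity of interior point methods.

\section{Preliminaries}

The Euclidean norm is written $|\cdot|$. A \emph{convex body} is a compact convex set with nonempty interior. For a bounded real sequence, or a bounded function of $t\to+\infty$, we put $\osc=\limsup-\liminf$. The \emph{caps} of a body $K$ are the sets
\[
\Cp(c,d)=\{q\in K:\ip{c}{q}\le\textstyle\min_K\ip{c}{\cdot}+d\},\qquad d\ge0.
\]

\subsection{Self-concordant barriers}

Let $K\subset\R^n$ be closed and convex, with nonempty interior and containing no line. A convex $C^3$ function $F$ on $\inte K$ is \emph{self-concordant} if it tends to $+\infty$ at every boundary point and
\[
|D^3F(p)[h,h,h]|\le2\|h\|_p^3,\qquad\text{where }\|h\|_p^2=\ip{\nabla^2F(p)h}{h}.
\]
It is a $\nu$-self-concordant barrier, or \emph{$\nu$-barrier}, if moreover $\ip{\nabla F(p)}{h}^2\le\nu\|h\|_p^2$. We always take $\nu\ge1$. The norm dual to $\|\cdot\|_p$ is written $\|\cdot\|_p^*$.

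We use the following classical facts on a $\nu$-barrier $F$, see \cite[Sections 4.1, 4.2]{Ne} and \cite[Chapter 2, Section 5.1]{NN}.
\begin{itemize}
\item[(S1)] $\nabla^2F(p)$ is positive definite, and the \emph{Dikin ellipsoid} $W(p)=\{p+h:\|h\|_p\le1\}$ lies in $K$. Also $|D^3F(p)[h_1,h_2,h_3]|\le2\|h_1\|_p\|h_2\|_p\|h_3\|_p$.
\item[(S2)] $\ip{\nabla F(q)-\nabla F(p)}{q-p}\ge\rho^2/(1+\rho)$ for $q\in\inte K$ and $\rho=\|q-p\|_p$.
\item[(S3)] $\ip{\nabla F(p)}{q-p}\le\nu$ for $q\in K$.
\item[(S4)] If $K$ is a body, the conjugate $F^*$ is finite and self-concordant on $\R^n$, and $\nabla F^*=(\nabla F)^{-1}$. For $p=\nabla F^*(u)$ and $\rho=\|v\|_p^*<1$,
\[
(1-\rho)^2\,\nabla^2F^*(u)\preceq\nabla^2F^*(u+v)\preceq(1-\rho)^{-2}\,\nabla^2F^*(u).
\]
\item[(S5)] If $K$ is a body and $\pi$ is a linear surjection, then $G(w)=\min\{F(p):\pi p=w\}$ is a $\nu$-barrier on $\pi K$.
\end{itemize}

Let $K$ be a body. Then $p_F(t,c)=\nabla F^*(-tc)$, and in the situation of (S5)
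\begin{equation}\label{e:proj}
\pi\,p_F(t,\pi^Tc)=p_G(t,c).
\end{equation}
Integrating (S4) along $[u,u+v]$ gives
\begin{equation}\label{e:taylor}
\big\|\nabla F^*(u+v)-p-\nabla^2F(p)^{-1}v\big\|_p\le\frac{\rho^2}{1-\rho}.
\end{equation}
Since $W(p)$ is symmetric about $p$,
\begin{equation}\label{e:dual}
\|v\|_p^*\le\max\{|\ip{v}{q}|:q\in W(p)\}.
\end{equation}
In particular, if $|q|\le R$ on $K$, then
\begin{equation}\label{e:lip}
\|v\|_p^*\le R|v|,\qquad |h|\le R\|h\|_p,\qquad \nabla F^*\text{ is $R^2$-Lipschitz.}
\end{equation}

\subsection{Dikin ellipsoids and caps}

The next lemma is a variant of standard estimates, compare \cite[Section 4.2]{Ne}. It says that, along a central path, the local norm is prescribed by the body up to factors depending on $\nu$.

\begin{lemma}\label{l:caps}
Let $F$ be a $\nu$-barrier on a body $K$ and let $p\in\inte K$.
\begin{itemize}
\item[(a)] If $q\in K$ and $\ip{\nabla F(p)}{q-p}\ge-\nu$, then $\|q-p\|_p\le5\nu$. In particular $\|h\|_p\le5\nu$ whenever $p\pm h\in K$.
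\item[(b)] If $p=p_F(t,c)$ with $t>0$, then $W(p)\subset\Cp(c,2\nu/t)$, and $\|q-p\|_p\le5\nu$ for all $q\in\Cp(c,\nu/t)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $m=(p+q)/2$ and $\rho=\|m-p\|_p$. By (S2) and (S3),
\[
\rho-1\le\frac{\rho^2}{1+\rho}\le\ip{\nabla F(m)}{q-m}-\tfrac12\ip{\nabla F(p)}{q-p}\le\frac{3\nu}2 .
\]
Hence $2\rho\le3\nu+2\le5\nu$. If $p-h\in K$, then $\ip{\nabla F(p)}{h}\ge-\nu$ by (S3), which gives the second assertion.

(b) Here $\nabla F(p)=-tc$, so (S3) gives $p\in\Cp(c,\nu/t)$. The ellipsoid $W(p)$ lies in $K$ and is symmetric about $p$, so it lies in the cap of twice that depth. Finally, every $q\in\Cp(c,\nu/t)$ satisfies the hypothesis of (a).
\end{proof}

\section{Forcing central paths to oscillate}

\subsection{Three neighboring costs}

\begin{lemma}[Three costs cannot share a position]\label{l:three}
Let $F$ be a $\nu$-barrier on a body $K$. Let $c,c_+,c_-,e$ be vectors and $\Delta>0$, $t>0$, $L\ge1$ be numbers such that $c_++c_--2c=\Delta e$ and
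\begin{itemize}
\item[(a)] $\ip{e}{q-q'}\ge1$ for some $q,q'\in\Cp(c,\nu/t)$,
\item[(b)] $|\ip{c_\pm-c}{q}|\le L\Delta$ for all $q\in\Cp(c,2\nu/t)$,
\item[(c)] $t\Delta\le1/(80\nu L^2)$.
\end{itemize}
Then
\[
\ip{e}{\,2p_F(t,c)-p_F(t,c_+)-p_F(t,c_-)}\ge\frac{t\Delta}{200\,\nu^2}.
\]
\end{lemma}

\begin{proof}
Set $p=p_F(t,c)$, $H=\nabla^2F(p)$ and $\sigma=\|e\|_p^*$. By (a) and Lemma \ref{l:caps}, $\sigma\ge1/(10\nu)$. By (b), Lemma \ref{l:caps} and \eqref{e:dual}, $\|t(c_\pm-c)\|_p^*\le Lt\Delta\le1/2$. So \eqref{e:taylor} gives
\[
p_F(t,c_\pm)=p-tH^{-1}(c_\pm-c)+h_\pm,\qquad\|h_\pm\|_p\le2(Lt\Delta)^2 .
\]
The quantity to be estimated is therefore
\[
t\Delta\ip{e}{H^{-1}e}-\ip{e}{h_++h_-}\ge t\Delta\,\sigma\,(\sigma-4L^2t\Delta).
\]
By (c), $4L^2t\Delta\le1/(20\nu)\le\sigma/2$. The right-hand side is thus at least $t\Delta\sigma^2/2$.
\end{proof}

\subsection{A Cantor set of costs}

For $k\ge1$ let $\delta_k=4^{-k^2}$, and for $k\ge0$ let $r_k=\sum_{j>k}\delta_j\le2\delta_{k+1}$. With digits $\omega_j\in\{-1,0,1\}$, define
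\[
E=\Big\{\sum_{j\ge1}\omega_j\delta_j\Big\},\qquad
S_k=\Big\{\sum_{j=1}^k\omega_j\delta_j\Big\},\qquad
J_k(s)=[s-r_k,s+r_k]\quad(s\in S_k).
\]
Thus $\{0\}=S_0\subset S_1\subset\dots\subset E\subset[-r_0,r_0]$, and $r_0\le1/2$.

For $s\in S_{k-1}$, the interval $J_{k-1}(s)$ consists of the three disjoint intervals $J_k(s+i\delta_k)$, $i=-1,0,1$, and of two open intervals of length $\delta_k-2r_k>0$ between them. We call these two intervals \emph{gaps of level $k$}. The digits identify $E$ homeomorphically with the space of sequences $(\omega_j)$. The gaps are the components of $[-r_0,r_0]\setminus E$, and $E$ has Lebesgue measure zero since $3^kr_k\to0$.

\begin{lemma}[A smooth convex function with prescribed flat pieces]\label{l:g}
There is a $C^\infty$ convex function $g\colon\R\to\R$, with $g(0)=0$ and $g'(\R)=g'([0,5])=[-r_0,r_0]$, such that
\[
\varphi(s)=\max\{sv-g(v):0\le v\le5\}
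\]
has the following property. For all $k\ge1$ and $s\in S_{k-1}$ there is $\ell\in[4^{1-k},1]$ such that
\begin{itemize}
\item[(a)] the subdifferential $\partial\varphi(s)$ contains an interval of length $\ell$,
\item[(b)] the slopes of the chords of $\varphi$ with endpoints in $[s-\delta_k,s+\delta_k]$ all lie in an interval of length $5\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Weights.} Call \emph{items} the gaps and the points of $\bigcup_kS_k$. The level of such a point is the least $k$ for which it belongs to $S_k$. Give an item $a$ of level $k$ the weight $w_a=4^{-k}$. For $s\in S_{k-1}$, the items in $J_{k-1}(s)$ are $s$ itself and $4\cdot3^{j-k}$ items of each level $j\ge k$. Since $w_s\ge4^{1-k}$, their total weight is
\begin{equation}\label{e:weight}
w_s+4^{2-k}\le5w_s .
\end{equation}
For $k=1$, this shows that the sum of all the weights is $5$.

The items are disjoint, hence ordered from left to right. Let $\lambda_a$ be the total weight of the items to the left of $a$, and let $I_a=[\lambda_a,\lambda_a+w_a]$. These subintervals of $[0,5]$ have disjoint interiors and are ordered like the items.

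\emph{The function.} Fix a $C^\infty$ function $b\ge0$ of integral one, supported in $(0,1)$. Writing $|a|$ for the length of a gap, define $g$ by
\[
g(0)=0,\qquad g'(0)=-r_0,\qquad g''(v)=\sum_{\text{gaps }a}\frac{|a|}{w_a}\,b\Big(\frac{v-\lambda_a}{w_a}\Big).
\]
The series converges uniformly with all its derivatives, because $\sum_k3^k\delta_k4^{Nk}<\infty$ for every $N$. So $g$ is convex and $C^\infty$. As $E$ has measure zero, the gaps to the left of a point $s\in E$ have total length $s+r_0$. Hence $g'=r_0$ on $[5,\infty)$, and $g'=s$ on $I_s$ for each $s\in\bigcup_kS_k$. It follows that $I_s\subset\partial\varphi(s)$, which is (a) with $\ell=w_s$.

By convexity, the slopes in (b) lie between the right end of $I_{s-\delta_k}$ and the left end of $I_{s+\delta_k}$. The distance between these two numbers is the total weight of the items strictly between $s-\delta_k$ and $s+\delta_k$. It is at most $5\ell$ by \eqref{e:weight}.
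\end{proof}

Points of $\R^3$ are written $(x,y,z)$. Put
\[
e=(1,0,0),\qquad c_s=(\varphi(s),-s,1),\qquad \mathcal C=\{c_s:s\in E\}.
\]
Let $\mu$ be the law of $c_s$ when the digits of $s$ are independent and uniform. Since $\varphi$ is $5$-Lipschitz, $|c_s-c_{s'}|\le6|s-s'|$.

For $s\in E$, the function $v\mapsto sv-g(v)$ attains its maximum over $\R$ at some $v_s\in[0,5]$. Consequently
\begin{equation}\label{e:support}
\ip{c_s}{(x,y,z)}\ge z-x\,g(y/x)\qquad(s\in E,\ x>0).
\end{equation}
Consider the piece of cone
\[
\Gamma=\{x\,(1,v,g(v)):1\le x\le3,\ 0\le v\le5\}.
\]
Each cost $c_s\in\mathcal C$ is nonnegative on $\Gamma$, and it vanishes on the segment of $\Gamma$ where $v=v_s$.

\subsection{Adapted bodies}

\begin{definition}[Adapted body]\label{d:adapted}
Let $R>0$ and let $m\ge1$ be an integer. A body $K\subset\R^3$ is \emph{$(R,m)$-adapted} if $|q|<R$ on $K$ and, for each $s\in S_m$,
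\begin{itemize}
\item $\ip{c_s}{q}>-\delta_{m+1}$ for all $q\in K$,
\item there are $q,q'\in K$ with $\ip{c_s}{q}<\delta_{m+1}$, $\ip{c_s}{q'}<\delta_{m+1}$ and $\ip{e}{q-q'}>1$.
\end{itemize}
\end{definition}

\begin{remark}\label{r:adapted}
For given $(R,m)$, this condition is open for the Hausdorff distance. A body which contains $\Gamma$, and on which all costs of $\mathcal C$ are nonnegative, is $(R,m)$-adapted for some $R$ and all $m$.
\end{remark}

For $s\in S_{k-1}$ let
\[
\Delta(k,s)=\varphi(s+\delta_{k+1})+\varphi(s-\delta_{k+1})-2\varphi(s).
\]
With $\ell$ as in Lemma \ref{l:g}, we have
\begin{equation}\label{e:Delta}
4^{1-k}\delta_{k+1}\le\ell\,\delta_{k+1}\le\Delta(k,s)\le5\delta_{k+1},
\qquad\text{so}\qquad\delta_{k+2}\le4^{-k-4}\Delta(k,s).
\end{equation}
Given $R$, $\nu$ and $\Lambda\ge1$, we set
\[
L=5R+1,\qquad\tau=\frac1{80\nu L^2},\qquad
\varepsilon=\frac{\tau}{1600\Lambda\nu^2},\qquad T(k,s)=\frac{\tau}{\Delta(k,s)},
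\]
and we let $k_0$ be the least integer with $4^{k_0}\ge100L^2\Lambda\nu^2$. When a barrier $F$ is given, we write
\[
X(t,s)=\ip{e}{p_F(t,c_s)}.
\]

\begin{proposition}[Splitting at every scale]\label{prop:split}
Let $F$ be a $\nu$-barrier on an $(R,m)$-adapted body. Let $k_0\le k<m$, $s\in S_{k-1}$ and $t\in[T(k,s)/\Lambda,\,T(k,s)]$. For every $\xi\in\R$ there are $i\in\{-1,0,1\}$ and $\xi'\in\R$ such that $|\xi'-\xi|\ge2\varepsilon$ and
\[
|X(t,s')-\xi'|\le\varepsilon/2\qquad\text{for all }s'\in J_{k+1}(s+i\delta_{k+1}).
\]
\end{proposition}

\begin{proof}
Write $\Delta=\Delta(k,s)$. We apply Lemma \ref{l:three} to $c=c_s$ and $c_\pm=c_{s\pm\delta_{k+1}}$, which satisfy $c_++c_--2c=\Delta e$. Hypothesis (c) holds since $\tau/\Lambda\le t\Delta\le\tau$.

\emph{Hypothesis (a).} By \eqref{e:Delta},
\[
2\delta_{m+1}\le2\delta_{k+2}\le\Delta\le\nu/t .
\]
So the points $q,q'$ of Definition \ref{d:adapted} belong to $\Cp(c,\nu/t)$.

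\emph{Hypothesis (b).} Fix $q=(x,y,z)\in\Cp(c,2\nu/t)$ and consider the function
\[
\psi(s')=\ip{c_{s'}}{q}=x\varphi(s')-s'y+z .
\]
We have $\psi(s)\le\delta_{m+1}+2\nu/t$. Since $s\pm\delta_k\in S_m$, we also have $\psi(s\pm\delta_k)\ge-\delta_{m+1}$. Hence the chord of $\psi$ over $[s,s+\delta_k]$ has slope at least $-3\nu/(t\delta_k)$, and the chord over $[s-\delta_k,s]$ has slope at most $3\nu/(t\delta_k)$.

By Lemma \ref{l:g}(b), any two chords of $\psi$ with endpoints in $[s-\delta_k,s+\delta_k]$ have slopes differing by at most $5R\ell$. All these slopes are thus bounded in absolute value by $5R\ell+3\nu/(t\delta_k)$. Therefore
\[
|\psi(s\pm\delta_{k+1})-\psi(s)|\le5R\Delta+\frac{3\nu\Lambda}{\tau}\,4^{-2k-1}\Delta\le L\Delta,
\]
because $3\nu\Lambda/\tau=240L^2\Lambda\nu^2\le4^{k+1}$.

\emph{Conclusion.} By Lemma \ref{l:three}, the numbers $\xi_i=X(t,s+i\delta_{k+1})$ satisfy
\[
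2\xi_0-\xi_1-\xi_{-1}\ge\frac{\tau}{200\Lambda\nu^2}=8\varepsilon .
\]
So one of them, $\xi'=\xi_i$, is at distance at least $2\varepsilon$ from $\xi$. For $s'\in J_{k+1}(s+i\delta_{k+1})$, \eqref{e:lip} and \eqref{e:Delta} give
\[
|X(t,s')-\xi_i|\le6R^2\,t\,r_{k+1}\le12R^2\tau\,4^{-k-4}\le\varepsilon/2,
\]
since $4^k\ge150R^2\Lambda\nu^2$.
\end{proof}

\begin{corollary}[Long paths on adapted bodies]\label{cor:long}
Let $F$ be a $\nu$-barrier on an $(R,m)$-adapted body, and take $\Lambda=1$. For some $s\in E$, the total variation of $X(\cdot,s)$ is at least $\varepsilon\,\big((m-k_0)/2-1\big)$.
\end{corollary}

\begin{proof}
Start from $s=0$ and $\xi=0$. For $k=k_0,k_0+2,\dots$, as long as $k<m$, apply Proposition \ref{prop:split} at time $T(k,s)$. Then replace $s$ by $s+i\delta_{k+1}\in S_{k+1}$ and $\xi$ by $\xi'$. There are at least $(m-k_0)/2$ stages, and their times increase by \eqref{e:Delta}. The final $s$ belongs to all the selected intervals. So the values of $X(\cdot,s)$ at two consecutive times differ by at least $2\varepsilon-\varepsilon/2-\varepsilon/2=\varepsilon$.
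\end{proof}

\section{Counterexamples for interior point methods}

\subsection{Central paths may diverge for every barrier}

\begin{theorem}[No barrier makes all central paths converge]\label{th:main}
There are a convex body $K\subset\R^3$ with $C^\infty$ boundary and a constant $\kappa>0$ with the following property. Let $F$ be any $\nu$-barrier on $K$, and let $t_j\to+\infty$ be positive numbers with $t_{j+1}\le\Lambda t_j$. Then
\[
\osc_j\,\ip{e}{p_F(t_j,c)}\ge\frac{\kappa}{\Lambda\nu^3}
\]
for all $c\in\mathcal C$ outside a set which is both $\mu$-null and meager in $\mathcal C$.
\end{theorem}

\begin{proof}
\emph{The body.} Choose a $C^\infty$ convex function $\phi\ge0$ on the half-space $\{x>0\}$ which vanishes near $\Gamma$, tends to $+\infty$ as $x\to0$, and grows superlinearly at infinity. A sum of three functions of one variable will do. Put
\[
\Xi(x,y,z)=x\,g(y/x)-z+\phi(x,y,z),\qquad K=\{\Xi\le0\}.
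\]
The function $\Xi$ is $C^\infty$. It is convex, its first term being the perspective of $g$. The set $K$ is compact since $|x\,g(y/x)|\le|y|/2$. As $\Xi<0$ just above $\Gamma$, the gradient of $\Xi$ does not vanish on $\{\Xi=0\}$, and $K$ is a body with $C^\infty$ boundary.

This body contains $\Gamma$, and the costs of $\mathcal C$ are nonnegative on it by \eqref{e:support}. By Remark~\ref{r:adapted}, it is $(R,m)$-adapted for some $R$ and all $m$.

\emph{The exceptional costs.} For an integer $N$ and a rational $\xi$, let
\[
Z_{N,\xi}=\{s\in E:|X(t_j,s)-\xi|<\varepsilon\text{ for all }j\ge N\}.
\]
By \eqref{e:Delta}, $T(k,s)\to\infty$ as $k\to\infty$, uniformly in $s$. Hence, for all large $k$ and all $s\in S_{k-1}$, the interval $[T(k,s)/\Lambda,T(k,s)]$ contains some $t_j$ with $j\ge N$. Proposition~\ref{prop:split} then provides $i$ such that $J_{k+1}(s+i\delta_{k+1})$ does not meet $Z_{N,\xi}$.

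In terms of digits, every sufficiently long word has a continuation $(0,i)$ such that no element of $Z_{N,\xi}$ begins with the extended word. So $Z_{N,\xi}$ is nowhere dense in $E$. Using $l$ consecutive blocks of two digits, we also see that its probability is at most $(8/9)^l$ for every $l$, hence zero.

If $\osc_jX(t_j,s)<2\varepsilon$, then $s$ belongs to one of the countably many sets $Z_{N,\xi}$. This proves the theorem with $\kappa=1/(64000L^2)$.
\end{proof}

The exceptional set depends on $F$. Since it is null, any countable collection of barriers has a common cost for which all the central paths diverge.

\begin{corollary}[Reformulations do not help]\label{cor:lift}
Let $\widetilde K\subset\R^n$ be a convex body and $\pi$ a linear map with $\pi\widetilde K=K$. For every self-concordant barrier $F$ on $\widetilde K$ and $\mu$-almost every $c$, the curve $t\mapsto\pi\,p_F(t,\pi^Tc)$ does not converge.
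\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} to the barrier given by (S5), and use \eqref{e:proj}.
\end{proof}

The bodies $\widetilde K=\{(p,w)\in\R^3\times\R^{n-3}:\Xi(p)+|w|^2\le0\}$ are therefore $C^\infty$ counterexamples in every dimension $n\ge3$.

\subsection{Mirror descent may diverge for every barrier and every initial point}

Bolte and Pauwels \cite{BP} note that, for a linear cost, central paths, mirror descent and Hessian Riemannian flows all follow images of half-lines under $\nabla F^*$. We use the same observation.

\begin{corollary}[Mirror descent and Hessian Riemannian flows]\label{cor:mirror}
Let $F$ be a self-concordant barrier on the body of Theorem \ref{th:main}. For $\mu$-almost every $c$, the following holds for all $p_0\in\inte K$.
\begin{itemize}
\item[(a)] The solution of $\dot p=-\nabla^2F(p)^{-1}c$, $p(0)=p_0$, does not converge.
\item[(b)] For all bounded steps $\gamma_j>0$ with $\sum_j\gamma_j=\infty$, the sequence defined by $p_{j+1}=\nabla F^*(\nabla F(p_j)-\gamma_jc)$ does not converge.
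\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{e:lip}, $F-\ip{a}{\cdot}$ is a barrier with parameter $\nu_a=(\sqrt\nu+R|a|)^2$. Its central paths are the curves $t\mapsto\nabla F^*(a-tc)$. Apply Theorem \ref{th:main} with $t_j=2^j$. For almost every $c$, we get
\[
\osc_t\,\ip{e}{\nabla F^*(a-tc)}\ge\kappa/(2\nu_a^3)
\]
for all rational vectors $a$. Both sides are continuous in $a$, the left one by \eqref{e:lip}. So the inequality holds for all $a$.

For $a=\nabla F(p_0)$, the curve $p(t)=\nabla F^*(a-tc)$ is the solution in (a). In (b) we have $p_j=p(\gamma_0+\dots+\gamma_{j-1})$. Since $|\dot p(t)|\le R\|c\|_{p(t)}^*\le R\sqrt{\nu_a}/t$ and the steps are bounded, the sequence has the same accumulation points as the curve.
\end{proof}

\subsection{Central paths of polytopes may be long for every barrier}

\begin{corollary}[Linear programs in three variables]\label{cor:lp}
There are absolute constants $\kappa_1,C>0$ and, for each $m\ge1$, a polytope $P_m\subset[-15,15]^3$ with at most $3^m+6$ facets, such that every $\nu$-barrier on $P_m$ has a central path of length at least
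\[
\kappa_1\,\nu^{-3}\big(m-C\log(2\nu)\big).
\]
\end{corollary}

\begin{proof}
Let $P_m=\{q\in[-15,15]^3:\ip{c_s}{q}\ge0\text{ for all }s\in S_m\}$. It contains $\Gamma$ and is $(26,m)$-adapted. Apply Corollary \ref{cor:long}, in which $k_0=O(\log(2\nu))$.
\end{proof}

The bound is of interest for barriers whose parameter does not grow with the number of facets, such as the universal and entropic ones.

\subsection{Typical central paths have infinite length}

The convex bodies of $\R^n$, with the Hausdorff distance, form a Baire space. A subset of a Baire space is \emph{residual} if it contains a countable intersection of dense open sets.

\begin{theorem}[Generic bodies]\label{th:generic}
Let $n\ge3$. There is a residual set of convex bodies $K\subset\R^n$ with the following property. For every self-concordant barrier $F$ on $K$, the path $p_F(\cdot,c)$ has infinite length for all $c$ in a residual subset of the unit sphere.
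\end{theorem}

\begin{proof}
Fix positive integers $\nu,N$ and a nonempty open subset $U$ of the sphere. Let $\mathcal G(\nu,N,U)$ be the set of bodies on which every $\nu$-barrier has a central path of length greater than $N$ with cost in $U$. We show that this set has dense interior.

\emph{Grafting a copy of $\Gamma$.} Let $K_0$ be a body and $\eta>0$. Choose orthonormal coordinates and an origin such that the third basis vector $e_3$ lies in $U$, the point $\eta e_3$ lies in $K_0$, and $q_3\ge\eta$ on $K_0$. For $h>0$ define
\[
\pi q=(q_1/h,\;q_2/h,\;q_3/h^2),\qquad
\Gamma_h=\{(hx,hy,h^2z,0,\dots,0):(x,y,z)\in\Gamma\}.
\]
As $h\to0$, the vectors $h^2\pi^Tc_s=(h\varphi(s),-hs,1,0,\dots,0)$ tend to $e_3$, uniformly in $s\in E$. Fix $h$ so small that their directions lie in $U$, that they are positive on $K_0$, and that $|q|\le\eta$ on $\Gamma_h$.

The body $K_1=\conv(K_0\cup\Gamma_h)$ is within $2\eta$ of $K_0$. Its image $\pi K_1$ contains $\Gamma$, and all costs of $\mathcal C$ are nonnegative on $\pi K_1$. So $\pi K_1$ is $(R,m)$-adapted for some $R$ and all $m$.

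\emph{Stability.} Choose $m$ such that the bound of Corollary \ref{cor:long} exceeds $N/h$. For every $K$ in a neighborhood of $K_1$, the body $\pi K$ is still $(R,m)$-adapted. Let $F$ be a $\nu$-barrier on such a $K$. By (S5), \eqref{e:proj} and Corollary \ref{cor:long}, there is $s\in E$ such that the first coordinate of $p_F(\cdot,\pi^Tc_s)$ has variation greater than $N$. Normalizing the cost does not change the length. So this neighborhood lies in $\mathcal G(\nu,N,U)$.

\emph{Conclusion.} Intersect the sets $\mathcal G(\nu,N,U)$ over all $\nu$, all $N$, and all $U$ in a countable base. The intersection is residual. Let $K$ belong to it and let $F$ be a barrier on $K$. For each $N$, the set of unit costs whose path has length greater than $N$ is dense. It is also open, because the length is a supremum of lengths of inscribed polygons, which are continuous in $c$. Intersecting over $N$ ends the proof.
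\end{proof}

\subsection{Affine invariant barriers may defeat all short-step methods}

Theorem \ref{th:main} applies to inexact iterates when the centering error tends to zero. It says nothing about iterates allowed to move in a Dikin neighborhood of fixed size. For the universal and entropic barriers, such iterates can be handled too, and with a single cost.

Let $\mathcal K$ be the family of closed convex subsets of $\R^n$ with nonempty interior and containing no line. Convergence in $\mathcal K$ is understood in the sense of Painlev\'e and Kuratowski.

\begin{definition}[Invariant rule]
An \emph{invariant rule} assigns a self-concordant barrier $F_K$ to each $K\in\mathcal K$ in such a way that, up to additive constants,
\begin{itemize}
\item $F_{AK}\circ A=F_K$ for every affine bijection $A$,
\item $F_{K_j}\to F_K$ pointwise on $\inte K$ whenever $K_j\to K$ in $\mathcal K$.
\end{itemize}
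\end{definition}

The universal barrier $F_K(p)=\log\operatorname{vol}\,(K-p)^\circ$ \cite{NN,LY} is an invariant rule, by continuity of polarity and of volume. So is the entropic barrier \cite{BE,Ch}, the conjugate of $u\mapsto\log\int_K\exp\ip{u}{q}\,dq$. Indeed, let $u$ be interior to the polar of the recession cone of $K$. Then $\ip{u}{q}\le C-|q|/C$ on $K_j$ for some $C$ and all large $j$. So the integrals and their derivatives converge by domination, and the conjugates converge on $\inte K$. Applied to truncations of $K$, the same argument extends the self-concordance inequalities from bodies to unbounded sets.

The next proof exploits a familiar fact about affine invariant points \cite{Gr}: on a simplex they all coincide with the centroid, which has no well-defined limit when the simplex collapses to a segment.

\begin{theorem}[Invariant rules]\label{th:invariant}
Let $n\ge3$. There are a convex body $K\subset\R^n$ with $C^\infty$ boundary and a cost $c$, with solution set $[0,1]\times\{0\}$, such that the following holds for every invariant rule. Write $p(t)=p_{F_K}(t,c)$. Let $t_i\to+\infty$ be positive with $t_{i+1}/t_i$ bounded, and let $p_i$ satisfy $\|p_i-p(t_i)\|_{p(t_i)}\le\beta$. Then the first coordinates $x_i$ of $p_i$ satisfy
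\[
\liminf x_i\le\frac{1+\beta}n,\qquad\limsup x_i\ge1-\frac{1+\beta}n .
\]
In particular, $(p_i)$ diverges if $\beta<n/2-1$.
\end{theorem}

\begin{proof}
\emph{The body.} Use coordinates $(x,y,z)\in\R\times\R^{n-2}\times\R$ and the cost $z$. Let $\Sigma\subset\R^{n-1}$ be a full-dimensional simplex with one vertex at $(1,0)$, whose opposite facet lies in $\{x=0\}$ and has centroid $0$. The centroid of $\Sigma$ is $(1/n,0)$. For $j\ge1$ put
\[
A_j(x,y)=\Big(\tfrac12+(-1)^j\big(1+\tfrac1j\big)\big(x-\tfrac12\big),\;w_jy\Big),\qquad\Sigma_j=A_j\Sigma .
\]
The segment $A_{j+1}([0,1]\times\{0\})$ is interior to $\Sigma_j$. So we can choose positive $w_j\to0$ with $\Sigma_{j+1}\subset\Sigma_j$. Then $\bigcap_j\Sigma_j=[0,1]\times\{0\}$.

Let $\chi\ge0$ be a $C^\infty$ convex coercive function whose zero set is $\Sigma$, for instance a sum of flat convex functions of the affine forms defining the facets. Set
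\[
f=\sum_ja_j\,\chi\circ A_j^{-1},\qquad z_j=a_j/j .
\]
Here $a_j>0$ decreases to zero so fast that the series converges locally uniformly with all its derivatives, and that the terms of index greater than $j$ add up to at most $z_j/j$ on $\Sigma_j$. The terms of index at most $j$ vanish on $\Sigma_j$. Hence $f\circ A_j/z_j$ is at most $1/j$ on $\Sigma$, and it is at least $j\chi$ everywhere.

Let $\phi\ge0$ be a $C^\infty$ convex function which vanishes on $(-\infty,1]$ and is superlinear at $+\infty$. Then $K=\{f(x,y)+\phi(z)\le z\}$ is a body with the announced solution set. Its boundary is $C^\infty$, since the inequality is strict somewhere.

\emph{Rescaling.} Put $B_j(x,y,z)=(A_j(x,y),z_jz)$ and $K_j=B_j^{-1}K$. Then
\[
\Sigma\times[1/j,1/z_j]\subset K_j\subset\{j\chi(x,y)\le z\},
\]
so $K_j\to K_\infty=\Sigma\times[0,\infty)$.

By (S3), $F_{K_\infty}$ is bounded below by $-C-C\log(1+|p|)$. Hence, for each $\lambda>0$, the strictly convex function $\lambda z+F_{K_\infty}$ has a unique minimizer. This minimizer is fixed by the affine maps which permute the vertices of $\Sigma$ and preserve $z$. So it lies above $(1/n,0)$.

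Pointwise convergence of convex functions is locally uniform. Thus, if $\lambda_j\to\lambda>0$, the minimizers of $\lambda_jz+F_{K_j}$ converge to that of $\lambda z+F_{K_\infty}$, and the same holds along subsequences. By affine invariance these minimizers are the points $B_j^{-1}p(\lambda_j/z_j)$.

\emph{The iterates.} Let $\Lambda$ bound $t_{i+1}/t_i$. For every large $j$, some $t_i$ lies in $[1/z_j,\Lambda/z_j]$. By the above, the first coordinate of $p(t_i)$ is then $1/n+o(1)$ for even $j$, and $1-1/n+o(1)$ for odd $j$.

By Lemma \ref{l:caps}(b), $W(p(t_i))$ lies in a cap which shrinks to $[0,1]\times\{0\}$. Being symmetric, this ellipsoid has half-width at most $1/n+o(1)$ in the first coordinate. So the first coordinates of $p_i$ and $p(t_i)$ differ by at most $\beta/n+o(1)$.
\end{proof}

\section{When convergence can be recovered}

\subsection{Entropic central paths are short in the plane}

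\begin{proposition}[Dimension three is minimal]\label{prop:plane}
On a convex body $K\subset\R^2$, every central path of the entropic barrier has length at most half the perimeter of $K$. In particular it converges.
\end{proposition}

\begin{proof}
We may assume that the cost is the second coordinate $z$, and write $K=\{(x,z):z\in I,\ a(z)\le x\le b(z)\}$. The curve of midpoints $m(z)=\big((a(z)+b(z))/2,\,z\big)$ is the average of two boundary arcs. So its length is at most half the perimeter.

The central point $p(t)$ is the barycenter of the density proportional to $\exp(-tz)$ on $K$. Hence
\[
p(t)=\int_0^1m(\zeta_t(u))\,du,
\]
where $\zeta_t$ is the quantile function of the law on $I$ with density proportional to $\exp(-tz)(b(z)-a(z))$. For $t<t'$, the ratio of the density at $t'$ to the density at $t$ decreases in $z$. So $\zeta_t(u)$ is nonincreasing in $t$ for each $u$. Each curve $t\mapsto m(\zeta_t(u))$ is thus no longer than $m$, and the same is true of their average.
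\end{proof}

\subsection{A cost known in advance can always be accommodated}

The exceptional set in Theorem \ref{th:main} cannot be removed, nor chosen independently of the barrier.

\begin{proposition}[One cost]\label{prop:onecost}
For every convex body $K$ and every $c\ne0$, there is a self-concordant barrier $F$ on $K$ such that $p_F(\cdot,c)$ converges.
\end{proposition}

\begin{proof}
Put the origin in the relative interior of the solution set, and let $V$ be the linear span of that set. We may assume $V\ne\{0\}$. Use linear coordinates $(v,w,z)$ such that $V=\{w=0,\,z=0\}$ and $z=\ip{c}{\cdot}$. A convex combination of an interior point with a suitable solution gives an interior point $(0,w_0,z_0)$, where $z_0>0$.

Let $F_0$ be a barrier on $K$. Let $G(v,z)=\min_wF_0(v,w,z)$ be the barrier given by (S5) on the projection $K'$ of $K$. For $0<z\le z_0/2$, the points $(0,z)\pm(0,z)$ belong to $K'$. So do the points $(0,z)\pm(v,0)$ for all $v$ in a fixed neighborhood of $0$. By Lemma \ref{l:caps}(a), the local norm of $G$ at $(0,z)$ is therefore at most a constant multiple of
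\[
\mathcal N(h)=\big(|h_v|^2+h_z^2/z^2\big)^{1/2}.
\]
By (S1) and the definition of a barrier, the map $\lambda\mapsto\nabla_vG(0,\exp\lambda)$ is then bounded near $-\infty$, together with its first two derivatives. Let $a=(a_i)$ be a $C^2$ map on $\R$, bounded with its first two derivatives, which agrees with it near $-\infty$. Define
\[
\psi(v,z)=\sum_i\int_{\log z}^{\log z+v_i}a_i(\lambda)\,d\lambda,\qquad
F=F_0+M\big(|v|^2-\log z\big)-\psi .
\]
The function $\psi$ is $C^3$, and $|D^j\psi[h,\dots,h]|\le C\mathcal N(h)^j$ for $j=1,2,3$. For large $M$, the second derivative of $F-F_0$ on $\inte K$ is at least $M\mathcal N(h)^2/2$. Its first and third derivatives are $O(M)\mathcal N(h)$ and $O(M)\mathcal N(h)^3$. So, for large $M$, $F-F_0$ satisfies the two differential inequalities defining a barrier, with some parameter. Hence $F$ is a self-concordant barrier on $K$.

Let $p(t)$ minimize $tz+F$ on the slice $\{v=0\}$. The origin is the only solution in this slice, so $p(t)\to0$. Since $F-F_0$ does not depend on $w$, the point $p(t)$ minimizes $F_0$ with respect to $w$. Thus $\nabla_vF_0(p(t))=\nabla_vG(0,z(t))$. For large $t$, this equals $a(\log z(t))=\nabla_v\psi(0,z(t))$. Then $\nabla_vF(p(t))=0$, and so $p(t)=p_F(t,c)$.
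\end{proof}

\subsection{A slowly growing parameter restores convergence}

\begin{proposition}[Unbounded parameter]\label{prop:slow}
Let $K$ be a convex body with a $\nu$-barrier $F_0$. Let $\Omega\ge0$ be a continuous function on $\inte K$ which tends to $+\infty$ at the boundary. There is a self-concordant function $F$ on $\inte K$ such that
\[
\ip{\nabla F(p)}{h}^2\le C\big(\nu+\Omega(p)\big)\ip{\nabla^2F(p)h}{h},
\]
with $C$ an absolute constant, and such that for every $c\ne0$ the path $p_F(\cdot,c)$ converges to the solution of least Euclidean norm.
\end{proposition}

\begin{proof}
By scaling, assume that $K$ lies in the unit ball. In this proof $\|\cdot\|_p$ is the local norm of $F_0$, so that $|h|\le\|h\|_p$.

\emph{Construction.} Fix a $C^\infty$ convex function $\theta$ with $\theta=0$ on $(-\infty,0]$ and $\theta'=1$ on $[1,\infty)$. For $j\ge1$ put
\[
\psi_j(p)=\tfrac12|p|^2+\eta_jF_0(p)-N_j,\qquad\eta_j=2^{-j}/\sqrt\nu .
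\]
Choose the constants $N_j$ inductively, so large that $\psi_j(p)\ge0$ implies $\Omega(p)\ge j$ and, if $j\ge2$, $\psi_{j-1}(p)>1$. Then the sum
\[
F_1=F_0+\sum_j\theta\circ\psi_j
\]
is locally finite, and at each point at most one $\psi_j$ lies in $(0,1)$. Set
\[
\alpha=1+\sum_j\eta_j\,\theta'(\psi_j)\in[1,2],\qquad M=\sum_j\theta'(\psi_j).
\]
Then $M\le\Omega$, $M$ tends to $+\infty$ at the boundary, and
\[
\nabla F_1(p)=\alpha\nabla F_0(p)+Mp,\qquad\nabla^2F_1(p)\succeq\alpha\nabla^2F_0(p)+MI .
\]

\emph{Self-concordance.} By the Cauchy--Schwarz inequality,
\[
\ip{\nabla F_1(p)}{h}^2\le(2\nu+M)\ip{\nabla^2F_1(p)h}{h}.
\]
In a direction $h$ we have $|D\psi_j|\le2\|h\|_p$ and $0\le D^2\psi_j\le2\|h\|_p^2$, while
\[
D^3F_1=\alpha D^3F_0+\sum_j\Big(3\theta''(\psi_j)\,D\psi_j\,D^2\psi_j+\theta'''(\psi_j)\,(D\psi_j)^3\Big).
\]
The sum has at most one nonzero term. So $|D^3F_1|\le2C_0\|h\|_p^3\le2C_0(D^2F_1)^{3/2}$ for an absolute constant $C_0$. The function $F=C_0^2F_1$ is thus self-concordant and satisfies the announced inequality. It has the same central paths as $F_1$, up to a change of time.

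\emph{Convergence.} Let $p=p_{F_1}(t,c)$. For $q\in\inte K$ we have $t\ip{c}{p-q}\le F_1(q)-\min F_1$. So all accumulation points are solutions, and in particular $M(p)\to\infty$. For any solution $q$, (S3) gives
\[
0\le t\ip{c}{p-q}=\ip{\nabla F_1(p)}{q-p}\le2\nu+M(p)\ip{p}{q-p}.
\]
Every accumulation point $\bar p$ therefore satisfies $\ip{\bar p}{q-\bar p}\ge0$ for all solutions $q$. This characterizes the solution of least norm.
\end{proof}

\begin{remark}[The amplitude must decay with the parameter]
Let $K$ lie in the unit ball and let $M>0$ be a constant. Then $F_0+M|\cdot|^2/2$ is a $(\nu+M)$-barrier. The last computation shows that the accumulation points of its paths satisfy $\ip{\bar p}{p^*-\bar p}\ge-\nu/M$, where $p^*$ is the solution of least norm. Since $\ip{p^*}{\bar p-p^*}\ge0$, we get $|\bar p-p^*|^2\le\nu/M$. So the amplitude in Theorem \ref{th:main} has to decay at least like the inverse square root of the parameter. We do not claim that the exponent $3$ is optimal.
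\end{remark}

\begin{thebibliography}{99}

\bibitem{AGV} X. Allamigeon, S. Gaubert and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. \emph{Proceedings of the 54th ACM Symposium on Theory of Computing}, 2022.

\bibitem{BP} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Mathematical Programming} 195, 2022. arXiv:2001.07999.

\bibitem{BE} S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. \emph{Mathematics of Operations Research} 44, 2019.

\bibitem{Ch} S. Chewi. The entropic barrier is $n$-self-concordant. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2327, Springer, 2023.

\bibitem{Ga} A. V. Gasnikov et al. How to look inside the black box: a survey of Yu.\ E. Nesterov's contributions. arXiv:2611.07114, 2026.

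\bibitem{GGK} J. Ch. Gilbert, C. C. Gonzaga and E. Karas. Examples of ill-behaved central paths in convex optimization. \emph{Mathematical Programming} 103, 2005.

\bibitem{GP} L. M. Gra\~na Drummond and Y. Peterzil. The central path in smooth convex semidefinite programs. \emph{Optimization} 51, 2002.

\bibitem{Gr} B. Gr\"unbaum. Measures of symmetry for convex sets. In \emph{Convexity}, Proceedings of Symposia in Pure Mathematics 7, AMS, 1963.

\bibitem{HKR} M. Halick\'a, E. de Klerk and C. Roos. On the convergence of the central path in semidefinite optimization. \emph{SIAM Journal on Optimization} 12, 2002.

\bibitem{Hi} R. Hildebrand. Canonical barriers on convex cones. \emph{Mathematics of Operations Research} 39, 2014.

\bibitem{LY} Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. \emph{Mathematics of Operations Research} 46, 2021.

\bibitem{Me} N. Megiddo. Pathways to the optimal set in linear programming. In \emph{Progress in Mathematical Programming}, Springer, 1989.

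\bibitem{MZ} R. D. C. Monteiro and F. Zhou. On the existence and convergence of the central path for convex programming and some duality results. \emph{Computational Optimization and Applications} 10, 1998.

\bibitem{Ne} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NN} Yu. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\end{thebibliography}

\end{document}
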